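# Sharp Rates of Convergence of the First Good–Gaskins Estimator of the Probability Density Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f_n$ be the estimator of a density $f$ on the line that maximizes the log-likelihood minus $\alpha_n\int\{(f^{1/2})'\}^2$. We take $\alpha_n\sim 2nb_n^2$, where $n^{\kappa-1}\le b_n\le n^{-\kappa}$ for some $\kappa>0$. Assuming finite Fisher information and no moment condition, we bound the a.s. error of $f_n$ from above and below in the $L_1$, $L_2$, supremum and Sobolev norms. The bounds match in $L_1$ and $L_2$ if $f^{1/2}\in H^2$, and in all four norms if $f^{1/2}\in H^3$. With a bounded moment of order greater than one and suitable $\alpha_n$, the estimator attains the minimax rates over $H^2$-balls of root densities in all four norms, and over $H^1$-balls in the first three. For Student tails heavier than the Cauchy, the constraint $\int f_n=1$ slows the $L_2$ and uniform rates, and a rescaling restores them. For the same range of $\alpha_n$ we give necessary and sufficient conditions for the Sobolev consistency of $f_n$ and, under finite Fisher information, of $f_n^{1/2}$.

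*Key words and phrases.* Density estimation, penalized likelihood, Fisher information, equivalent kernel, minimax rates, heavy tails.

## 1. Introduction

Suppose that $X_1,\dots,X_n$ is a random sample from a density $f$ on $\mathbb R$. Write $v=f^{1/2}$, and let $H^s$ be the Sobolev space of order $s$ in $L_2(\mathbb R)$. The Fisher information $I(f)=4\|v'\|_2^2$ is finite exactly when $v\in H^1$. Good and Gaskins (1971) used it as a roughness penalty, which leads to the following problem.

**Problem P.** Maximize $2\sum_{i=1}^n\log u(X_i)-\alpha_n\|u'\|_2^2$ over $u\in H^1$ with $\|u\|_2=1$ and $u(X_i)\ge0$ for all $i$.

De Montricher, Tapia and Thompson (1975) proved that for $\alpha_n>0$ there is exactly one solution $u_n$. Its square $f_n=u_n^2$ is the first maximum penalized likelihood estimator (MPLE) of Good and Gaskins.

Klonias (1982, Theorem 4.1) obtained a.s. rates $n^{-d}$ for $f_n$ in four norms. He assumed that $v\in H^1$, that $E|X|^\tau<\infty$ for some $\tau>1$, and that $\alpha_n\sim cn^t$ for suitable $t\in(0,1)$. For the Sobolev norm he also needed $v\in H^2$, and he left open whether $u_n$ converges in that norm without this assumption. Klonias (1984) extended the theory to a class of penalties, some of which give rates approaching the optimal ones. Silverman (1982) obtained rates and asymptotic normality for a different MPLE, which penalizes $\log f$.

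The closest work on Problem P is that of Eggermont and LaRiccia (1999; see also 2001, Chapter 5). They compared the MPLE pointwise with a kernel estimator having a two-sided exponential kernel. From this they obtained $L_1$ results like those for kernel estimators, including the optimal rate under smoothness and tail conditions, and they also proved Hellinger bounds.

Here we compare the *derivatives* of the square roots of these two estimators, pointwise on the whole line. The result is a two-sided bound for the error in each of the four norms (Theorem 4.1). Under the moment condition of Klonias, and with $\alpha_n$ chosen for the norm and the smoothness, it gives the following rates.

| Norm | Klonias (1982, Remark 5.3), $\tau=2$ | Here, $v\in H^1$ | Here, $v\in H^2$ |
|---|---|---|---|
| $L_1$, $L_2$ | $d<1/6$ | $n^{-1/3}$ | $n^{-2/5}$ |
| supremum | $d<1/12$ | $(\log n/n)^{1/4}$ | $(\log n/n)^{3/8}$ |
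| Sobolev | $d<1/16$, if $v\in H^2$ | convergence | $n^{-1/5}$ |

Every rate in the last two columns is minimax. Theorem 4.1 itself needs no moment condition. The tails contribute an explicit term, which we show is really present.

We claim no priority for $L_1$ consistency or for the $L_1$ rates in the table. To our knowledge the following are new: the sharp rates in the other three norms, the lower bounds for individual densities, the first order expansion of $f_n$, and the criteria for Sobolev consistency.

Section 2 states the assumptions and relates $f_n$ to a kernel estimator, whose fluctuations are studied in Section 3. Section 4 contains the results on $f_n$ and reduces them to properties of $u_n$. These are proved in Section 5, which also answers the question of Klonias. Section 6 treats minimax optimality and heavy tails.

## 2. Preliminaries

We use the following assumptions. The weight $\alpha_n$ may depend on the sample.

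**Assumption A0.** There are $\kappa>0$ and nonrandom $b=b_n$, with $n^{\kappa-1}\le b\le n^{-\kappa}$ for large $n$, such that $\alpha_n/(2nb^2)\to1$ a.s.

**Assumption A1.** $v\in H^1$.

**Assumption A2.** $E|X|^\tau<\infty$ for some $\tau>1$.

Assumption A0 covers $\alpha_n\sim cn^t$ for every $t\in(-1,1)$. Put
$$\epsilon=\frac1{nb},\qquad m_n=\int\min(f,\epsilon).$$
Then $m_n\to0$ for every $f$. Under A1, $f$ is continuous and $\|f\|_\infty\le\|v'\|_2$, so $\epsilon=O(m_n)$. Since $m_n\le2T\epsilon+P(|X|>T)$ for all $T>0$, for any $\tau>0$ we have
$$E|X|^\tau<\infty\ \Longrightarrow\ m_n=o(\epsilon^{\tau/(1+\tau)}).\tag{2.1}$$

We write $\|y\|_H^2=\|y\|_2^2+\|y'\|_2^2$. The symbol $\|\cdot\|$ denotes any of $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty,\|\cdot\|_H$. The positive nonrandom constants $c,C$ may depend on $f$ and $\kappa$ and may change from line to line. Asymptotic relations between random quantities hold a.s. for all large $n$, unless otherwise stated. Pointwise statements about derivatives hold almost everywhere.

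Let $K_a(x)=(2a)^{-1}e^{-|x|/a}$. Convolution with $K_a$ inverts $1-a^2d^2/dx^2$ on tempered distributions, and $a|K_a'|=K_a$. With $P_n$ the empirical measure, define
$$k_a=K_a*P_n,\quad \bar k_a=K_a*f,\quad \xi_a=k_a-\bar k_a,\quad z_a=k_a^{1/2},\quad \bar z_a=\bar k_a^{1/2}.$$
Thus $2a|z_a'|\le z_a$ and $2a|\bar z_a'|\le\bar z_a$.

De Montricher et al. (1975) showed that $u_n$ is positive and satisfies
$$u_n=\lambda_n^{-1}\sum_{i=1}^n u_n(X_i)^{-1}K_h(\cdot-X_i),\qquad h=(\alpha_n/\lambda_n)^{1/2},$$
with a Lagrange multiplier $\lambda_n\in[n/2,n)$; see also (2.2) and (2.3) of Klonias (1982). Set
$$\delta=1-\lambda_n/n,\qquad\beta=h/\sqrt2,\qquad w=(1-\delta)^{1/2}u_n,\qquad g_n=w^2=(\lambda_n/n)f_n .$$
Then $0<\delta\le1/2$, and $b/2\le\beta\le2b$ eventually under A0. The formula for $u_n$ becomes
$$w-2\beta^2w''=P_n/w.\tag{2.2}$$
Multiplying by $w$ gives $g_n-\beta^2g_n''=P_n-2\beta^2w'^2$. Hence
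$$g_n=k_\beta-R,\qquad R=2\beta^2K_\beta*w'^2\ge0,\tag{2.3}$$
and, on integrating,
$$\delta=\|R\|_1=2\beta^2\|w'\|_2^2=(\alpha_n/n)\|u_n'\|_2^2.\tag{2.4}$$
The passage to the unnormalized estimator $g_n$, and its comparison with $k_\beta$ through the Euler equation, follow Eggermont and LaRiccia (1999).

We measure the noise by the self-normalized function
$$N_a=\frac{\xi_a^2+a^2\xi_a'^2}{k_a+\bar k_a}\le2(k_a+\bar k_a).$$
It satisfies
$$|z_a-\bar z_a|\le N_a^{1/2},\qquad a|z_a'-\bar z_a'|\le N_a^{1/2}.\tag{2.5}$$
The first inequality is immediate. For the second, use
$$\xi_a'=2z_a(z_a'-\bar z_a')+2\bar z_a'(z_a-\bar z_a).\tag{2.6}$$
Where $z_a\ge\bar z_a$, this gives $2az_a|z_a'-\bar z_a'|\le a|\xi_a'|+|\xi_a|$, and there $2z_a^2\ge k_a+\bar k_a$. The other case is symmetric.

The bandwidth $\beta$ is random. To replace it by a nonrandom one, put $\theta=(a_1/a_2)^2$. Fourier transformation shows that $K_{a_2}=\theta K_{a_1}+(1-\theta)K_{a_2}*K_{a_1}$, so
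$$\|\xi_{a_2}-\xi_{a_1}\|\le2|1-\theta|\,\|\xi_{a_1}\|.\tag{2.7}$$
If $a_1\le a_2$, then $K_{a_2}=\nu*K_{a_1}$ for a probability measure $\nu$. Since $(\nu*y)^2/(\nu*k)\le\nu*(y^2/k)$ for $k>0$, we then have
$$\|\xi_{a_2}\|\le\|\xi_{a_1}\|,\qquad\|z_{a_2}'\|_2\le\|z_{a_1}'\|_2,\qquad\|N_{a_2}\|_p\le\theta^{-1}\|N_{a_1}\|_p\quad(1\le p\le\infty).\tag{2.8}$$
Upper bounds for the norms of $\xi_{b/2}$ and $N_{b/2}$ therefore apply to $\xi_\beta$ and $N_\beta$.

The next lemma describes the effect of smoothing on the root density.

**Lemma 2.1.** *Assume A1 and let $a\to0$.*

(i) *We have $\|\bar z_a'\|_2\le\|v'\|_2$, $\|\bar z_a-v\|_H\to0$ and $a\|\bar z_a'^2/\bar z_a\|_2\to0$.*

(ii) *There are functions $d_a\ge0$ with $\bar k_a\le4f+d_a$ and $f\le4\bar k_a+d_a$, such that $\|d_a\|_1\le4a^2\|v'\|_2^2$ and $\|d_a\|_1=o(a^2)$.*

(iii) *If $v\in H^2$, then $\|\bar z_a'^2/\bar z_a\|_2\le3\|v''\|_2$ and $\|\bar z_a'-v'\|_2\le8a\|v''\|_2$.*

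**Proof.** Let $D(x)=\int K_a(y)\{v(x-y)-v(x)\}^2dy$. Then
$$|\bar z_a-v|\le D^{1/2},\qquad\|D\|_\infty\le a\|v'\|_2^2,\qquad\|D\|_1\le2a^2\|v'\|_2^2.$$
Also $D/a^2\to2v'^2$ in $L_1$, because the difference quotients of $v$ converge in $L_2$. Recall that $v'=0$ a.e. on $\{f=0\}$.

(i) The Cauchy–Schwarz inequality applied to $\bar k_a'=2K_a*(vv')$ gives $\bar z_a'^2\le K_a*v'^2$, and so $\|\bar z_a'\|_2\le\|v'\|_2$. As $\bar z_a\to v$ in $L_2$, the derivatives converge weakly, and the norm bound makes the convergence strong. The ratio $2a|\bar z_a'|/\bar z_a=a|\bar k_a'|/\bar k_a$ is at most 1 and tends to zero on $\{f>0\}$. Dominated convergence gives the last assertion.

(ii) Where $f>4a\|v'\|_2^2$ we have $v/2\le\bar z_a\le3v/2$. Take $d_a=0$ there and $d_a=2D$ elsewhere. The stated properties of $D$ give both bounds on $\|d_a\|_1$.

(iii) Put $y=v'^2/v$, with $y=0$ where $v=0$. For $\eta>0$, integration by parts gives
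$$\int \frac{v'^4}{(v+\eta)^2}=3\int \frac{v'^2v''}{v+\eta}.$$
Apply Cauchy–Schwarz and let $\eta\to0$. This gives $\|y\|_2\le3\|v''\|_2$, an inequality of Lions and Villani (1995).

By Hölder's inequality $|\bar k_a'|\le2\bar k_a^{3/4}(K_a*y^2)^{1/4}$. Thus $\bar z_a'^4/\bar z_a^2\le K_a*y^2$, which proves the first bound. From $f''=2v(v''+y)$ and Cauchy–Schwarz we get $\|\bar k_a''/\bar z_a\|_2\le8\|v''\|_2$. Now
$$\bar z_a''=\frac{\bar k_a''}{2\bar z_a}-\frac{\bar z_a'^2}{\bar z_a},\qquad|\bar z_a-v|\le\frac{|\bar k_a-f|}{\bar z_a}=\frac{a^2|\bar k_a''|}{\bar z_a}.$$
Therefore $\|\bar z_a'-v'\|_2^2\le\|\bar z_a-v\|_2\|\bar z_a''-v''\|_2\le64a^2\|v''\|_2^2$. □

## 3. Rates of convergence for the kernel estimator

In this section $a$ is one of $b/2$, $b$, $2b$, and $\zeta$ is either $\xi_a$ or $a\xi_a'$. Since $K_a^2=K_{a/2}/(4a)\le K_a/(2a)$,
$$\frac{\bar k_{a/2}}{4na}-\frac{\bar k_a^2}{n}\le E\zeta^2\le\frac{\bar k_{a/2}}{4na}\le\epsilon\bar k_a.\tag{3.1}$$

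We use two standard inequalities. The first is the relative deviation inequality of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). With probability at least $1-n^{-2}$, all intervals $A$ satisfy
$$|P_n(A)-P(A)|^2\le C\{P_n(A)+P(A)\}\,n^{-1}\log n,\tag{3.2}$$
where $P(A)=\int_Af$ and $C$ is absolute.

The second is Talagrand's inequality (Massart, 2000, Theorem 4). Let $Z$ be the norm of the average of $n$ i.i.d. centered elements $Y_i$ of a separable Banach space. Suppose that the $Y_i$ have norm at most $M$, and that $E\ell(Y_i)^2\le\varsigma^2$ for every linear functional $\ell$ of norm one. Then, for $\eta,x>0$,
$$P\big[\,|Z-EZ|>\eta EZ+C_\eta\{\varsigma(x/n)^{1/2}+Mx/n\}\big]\le2e^{-x}.\tag{3.3}$$

We apply (3.3) to $Z=\|q\zeta\|_p$ with a bounded nonrandom weight $q\ge0$, and take $x=2\log n$ to obtain a.s. statements. For $G=K_a$ or $aK_a'$ we have $E\{\int\phi q\,G(\cdot-X)\}^2\le\int\phi^2q^2\bar k_a$. We may therefore take
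$$M=2\|q\|_\infty,\ \ \varsigma^2=\int q^2\bar k_a\quad(p=1);\qquad M=a^{-1/2}\|q\|_\infty,\ \ \varsigma^2=\|q^2\bar k_a\|_\infty\quad(p=2).$$
Under A0, both $b$ and $\epsilon$ are smaller than every negative power of $\log n$.

**Proposition 3.1.** *Assume A0.*

(i) *For every $f$, $\|N_a\|_\infty=O(\epsilon\log n)$.*

(ii) *If $f$ is bounded, then $\|\zeta\|_\infty=O((\epsilon\log n)^{1/2})$, $\|\zeta\|_2\sim(4na)^{-1/2}$ and $\|N_a\|_2=o(\epsilon^{1/2})$.*

(iii) *Under A1, $\|N_a\|_1\le Cm_n+o(b^2)$.*

**Proof.** (i) Let $G$ be the restriction of $K_a$ to either half-line. Then $G=\int_0^{1/(2a)}1_{A_t}\,dt$ for intervals $A_t$. By (3.2) and Cauchy–Schwarz,
$$|G*(P_n-P)|^2\le C(k_a+\bar k_a)\frac{\log n}{na}$$
on all of $\mathbb R$. The functions $\xi_a$ and $a\xi_a'$ are the sum and the difference of the two such convolutions.

(ii) The supremum bound follows from
$$\xi_a^2+a^2\xi_a'^2\le\|N_a\|_\infty(2\|f\|_\infty+|\xi_a|).\tag{3.4}$$
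For $Z=\|\zeta\|_2$, (3.1) gives $EZ^2=(4na)^{-1}+O(1/n)$. Integrating (3.3), with $\eta$ arbitrarily small, shows that $\operatorname{Var}Z=o(EZ^2)$. Hence $EZ\sim(4na)^{-1/2}$, and (3.3) gives $Z\sim EZ$ a.s.

Let $T=\{\bar k_a\le\epsilon^{1/2}\}$. Its complement has measure at most $\epsilon^{-1/2}$. Since $N_a^2\le2(\xi_a^2+a^2\xi_a'^2)$,
$$\|N_a\|_2^2\le2\int_T(\xi_a^2+a^2\xi_a'^2)+\epsilon^{-1/2}\|N_a\|_\infty^2.$$
The last term is $o(\epsilon)$ by (i). Also $E\|1_T\zeta\|_2^2\le\epsilon\int\min(\bar k_a,\epsilon^{1/2})=o(\epsilon)$, because $\bar k_a\to f$ in $L_1$. Now apply (3.3) with $q=1_T$.

(iii) Let $S=\{\bar k_a\ge\epsilon\}$, $q=1_S\bar k_a^{-1/2}$ and $\bar m=\int\min(\bar k_a,\epsilon)$. Then
$$\|N_a\|_1\le\|q\xi_a\|_2^2+\|qa\xi_a'\|_2^2+4\bar m+2\|1_{S^c}\xi_a\|_1 .$$
For $\|q\zeta\|_2$, the second moment is at most $\bar m$, while $\varsigma\le1$ and $M\le(2n)^{1/2}$. For $\|1_{S^c}\xi_a\|_1$, the mean is at most $2\bar m$, while $\varsigma^2\le\bar m$ and $M\le2$. So (3.3) gives $\|N_a\|_1\le C(\bar m+n^{-1}\log^2n)$. Finally, $\bar m\le4m_n+\|d_a\|_1$ by Lemma 2.1(ii), and $n^{-1}\log^2n=o(m_n)$. □

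**Proposition 3.2.** *Assume A0 and A1, and let $\varphi(t)=\min\{t,(\epsilon t)^{1/2}\}$. Then*

(i) $c\int\varphi(f)-o(b^2)\le\|\xi_a\|_1\le C\int\varphi(f)+o(b^2)$;

(ii) $\|qa\xi_a'\|_1\ge cm_n-o(b^2)$, *where* $q=\min\{1,(\epsilon/f)^{1/2}\}$;

(iii) $\|\xi_b\|_\infty\ge c(\epsilon\log n)^{1/2}$.

**Proof.** The function $\varphi$ is increasing and subadditive. By (3.1) and Lemma 2.1(ii),
$$E|\zeta|\le2\varphi(\bar k_a)\le8\varphi(f)+2d_a.$$
At each point, $\zeta$ is a sum of independent centered terms bounded by $2\epsilon$. With $W=E\zeta^2$ we thus have $E\zeta^4\le3W^2+4\epsilon^2W$. Hölder's inequality gives
$$E|\zeta|\ge W^{3/2}(E\zeta^4)^{-1/2}\ge\varphi(W/\epsilon)/3.$$
Moreover, $f\le32W/\epsilon+32b\bar k_a^2+d_{a/2}$ by (3.1) and Lemma 2.1(ii). Consequently
$$96\,E|\zeta|\ge\varphi(f)-32n^{-1/2}\bar k_a-d_{a/2}.\tag{3.5}$$

(i) Integrate the two bounds on $E|\zeta|$ and apply (3.3). The deviation term $(\log n/n)^{1/2}$ is negligible, because $\int\varphi(f)\ge c\epsilon^{1/2}$.

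(ii) Here $q\varphi(f)=q^2f=\min(f,\epsilon)$. Hence $\varsigma^2=\int q^2\bar k_a\le4m_n+o(b^2)$. Also $\int q\bar k_a\le\varsigma$, and
$$\varsigma(\log n/n)^{1/2}\le\varsigma^2/\log n+n^{-1}\log^2n=o(m_n+b^2).$$
Integrate (3.5) against $q$ and apply (3.3).

(iii) Take a smooth nonzero $\psi\ge0$ supported in $(0,1)$, and let $Y(x)=\sum_i\psi((x-X_i)/b)$. Then $Y-EY=n\,(\psi-\psi'')(\cdot/b)*\xi_b$, so
$$\|Y-EY\|_\infty\le Cnb\|\xi_b\|_\infty.$$
Choose at least $c/b$ disjoint intervals $(x_j-b,x_j)$ inside a fixed interval on which $f$ is bounded away from zero. Then $\operatorname{Var}Y(x_j)\asymp nb$, uniformly in $j$.

Kolmogorov's lower bound (Ledoux and Talagrand, 1991, Lemma 8.1) concerns a sum, of variance $\varsigma^2$, of independent centered variables bounded by $M$. The sum exceeds $t$ with probability at least $e^{-t^2/\varsigma^2}$ whenever $C\varsigma\le t\le c\varsigma^2/M$, with absolute constants. Hence, for small $c_1>0$, each event
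$$Y(x_j)-EY(x_j)>c_1(nb\log n)^{1/2}$$
has probability at least $n^{-\kappa/2}$.

For each $i$, the vector $(\psi((x_j-X_i)/b))_j$ is nonnegative and has at most one nonzero coordinate. It is therefore negatively associated, and so is the sum of these independent vectors (Joag-Dev and Proschan, 1983). The probability that none of the events occurs is thus at most $(1-n^{-\kappa/2})^{c/b}\le\exp(-cn^{\kappa/2})$, which is summable. □

## 4. Convergence of the density estimator

To each norm we attach an index $\gamma$ and a noise level $\sigma_n$.

| Norm | $\gamma$ | $\sigma_n$ |
|---|---|---|
| $L_1$ | $0$ | $\int\min\{f,(f/(nb))^{1/2}\}$ |
| $L_2$ | $0$ | $(nb)^{-1/2}$ |
| supremum | $1/2$ | $\{\log n/(nb)\}^{1/2}$ |
| Sobolev | $1$ | $(nb^3)^{-1/2}$ |

Our main result is the following.

**Theorem 4.1.** *Assume A0 and $v\in H^s$, where $s\in\{1,2,3\}$. In each of the four norms, a.s. for all large $n$,*
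$$c(b^2+\sigma_n+m_n)-o(b^{s-\gamma})\le\|f_n-f\|\le C(b^2+\sigma_n+m_n)+o(b^{s-\gamma}).$$
*In particular, $\|f_n-f\|\asymp b^2+\sigma_n+m_n$ in $L_1$ and $L_2$ if $v\in H^2$, and in all four norms if $v\in H^3$.*

The next theorem identifies the three terms. Put
$$B=2v(v''+\|v'\|_2^2\,v),\qquad\Delta_n=1-\lambda_n/n-2b^2\|v'\|_2^2 .$$

**Theorem 4.2.** *Assume A0. In the $L_2$ norm if $v\in H^2$, and in the supremum norm if $v\in H^3$, a.s.*
$$\|f_n-f-\xi_b-b^2B-\Delta_nf\|=o(b^2+\sigma_n+m_n).$$
*Here $cm_n-o(b^2)\le\Delta_n\le Cm_n+o(b^2)$.*

For consistency alone, A1 can be dropped as well.

**Theorem 4.3.** *Assume A0 only. Almost surely,*

(i) *$\|f_n-f\|_p\to0$ whenever $f\in L_p$, for $p=1,2$;*

(ii) *$\|f_n-f\|_\infty\to0$ whenever $f$ is uniformly continuous;*

(iii) *$\|f_n-f\|_H=(1+o(1))(4nb^3)^{-1/2}+o(1)$ whenever $f\in H^1$.*

Since $f_n\in H^1$, the conditions on $f$ in Theorem 4.3 are also necessary. In particular, under A0, $f_n\to f$ a.s. in the Sobolev norm if and only if $f\in H^1$ and $\alpha_n/n^{1/3}\to\infty$ a.s.

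The proofs start from two identities, the second of which is (2.3):
$$(1-\delta)(f_n-f)=(g_n-f)+\delta f,\qquad g_n-f=\xi_\beta+(\bar k_\beta-f)-R.\tag{4.1}$$
The terms $\delta$ and $R$ depend on the derivative of the root density estimator. They are bounded in Section 5, which uses nothing from the present section. In particular, under A0 and A1, Theorem 5.1 gives the bounds on $\Delta_n$ stated above, together with
$$\beta/b\to1,\qquad\delta\asymp b^2+m_n.\tag{4.2}$$
Under the same assumptions, Propositions 3.1 and 3.2 and inequality (2.7) give, in all four norms,
$$c\sigma_n-o(b^2)\le\|\xi_b\|\le C\sigma_n+o(b^2),\qquad\|\xi_\beta-\xi_b\|=o(\|\xi_b\|).\tag{4.3}$$

**Lemma 4.1.** *Under the assumptions of Theorem 4.1 the following hold a.s.*

(i) *In the $L_2$, supremum and Sobolev norms, $\|g_n-f-\xi_\beta\|\le Cb^2+o(b^{s-\gamma})+o(\sigma_n)$.*

(ii) $\|g_n-f-\xi_\beta\|_1\le C(b^2+m_n)+o(b^s)$.

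(iii) *In the $L_2$ norm if $s\ge2$, and in the supremum norm if $s=3$,*
$$\|g_n-f-\xi_\beta-2b^2vv''\|=o(b^2+\epsilon^{1/2}).$$

**Proof.** Let $s=1$. Then $\bar k_\beta-f=\beta^2K_\beta'*f'$, and $f'\in L_1\cap L_2$. The operator $y\mapsto\beta^2K_\beta'*y$ has norm $O(b)$ on $L_1$. It has norm $O(b^{1-\gamma})$ from $L_2$ into each of the other three spaces; for $H^1$, note that $(\beta^2K_\beta'*y)'=K_\beta*y-y$. For a fixed $y\in C_c^\infty$ the image has norm $O(b^2)$. By density, $\|\bar k_\beta-f\|=o(b^{1-\gamma})$. Now (i) follows from Proposition 5.1(i), and (ii) follows from $\|R\|_1=\delta$.

Let $s\ge2$. Then $\bar k_\beta-f=\beta^2K_\beta*f''$ with $f''=2vv''+2v'^2\in L_1$, which gives (ii). Also
$$g_n-f-\xi_\beta=2\beta^2K_\beta*(vv'')-(R-2\beta^2K_\beta*v'^2),$$
and the last term is bounded in Proposition 5.1(ii). Since $vv''\in L_2$, the function $K_\beta*(vv'')$ tends to $vv''$ in $L_2$. By the same density argument, its supremum and Sobolev norms are $o(b^{-\gamma})$. If $s=3$, then $vv''\in H^1$, and the convergence holds in all three norms. This proves (i) and (iii). □

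**Proof of Theorem 4.1.** Relations (4.1)–(4.3) and Lemma 4.1 give the upper bound. They also give
$$\|f_n-f\|\ge c\sigma_n-C(b^2+m_n)-o(b^{s-\gamma}).\tag{4.4}$$

We next show that, for $s\ge2$, $f$ is not a multiple of $vv''$. If it were, then $v''=\theta v$ on each component of $\{v>0\}$, for some constant $\theta$. At a finite endpoint of a component we have $v=v'=0$, because $v$ is nonnegative and continuously differentiable. This would force $v$ to vanish on the component. If there is no finite endpoint, the equation holds on the whole line, where it has no nonzero solution in $L_2$.

We can thus choose a bounded, compactly supported $\phi$ with $\int\phi f=1$ and, if $s\ge2$, with $\int\phi vv''=0$. By Hoeffding's inequality,
$$\int\phi\,\xi_b=O((\log n/n)^{1/2})=o(\epsilon^{1/2}).\tag{4.5}$$
The $L_2$ cases of Lemma 4.1 and (4.3) now give $\int\phi(g_n-f)=o(\epsilon^{1/2}+b^{\min(s,2)})$. Integration against $\phi$ is continuous in all four norms, and $\epsilon^{1/2}=O(\sigma_n)$ in each. By (4.1) and (4.2),
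$$\|f_n-f\|\ge c(b^2+m_n)-o(\sigma_n)-o(b^{s-\gamma}).$$
Adding a sufficiently small multiple of (4.4) gives the lower bound. □

**Proof of Theorem 4.2.** We have $f_n-f=(g_n-f)+\delta f+\delta(f_n-f)$ and $2b^2vv''+\delta f=b^2B+\Delta_nf$. Apply Lemma 4.1(iii) and (4.3) to $g_n-f$. The term $\delta(f_n-f)$ is negligible by Theorem 4.1, since $\delta\to0$. □

**Proof of Theorem 4.3.** We omit the subscript $\beta$. Lemma 5.1(ii), which needs no assumption on $f$, gives $\|R\|_p\le3\|J\|_p$, where
$$J=\beta^2k'^2/k\le\min(k,\beta|k'|).$$
By Proposition 3.1(i) and (2.8), $\int(\xi^2+\beta^2\xi'^2)\le2\|N\|_\infty\to0$. Also $\bar k\to f$ and $\beta\bar k'\to0$ in $L_1$, the latter because $\int K_\beta'=0$. So $k\to f$ and $\beta k'\to0$ in Lebesgue measure. Scheffé's lemma gives $\|k-f\|_1\to0$, and then
$$\delta=\|R\|_1\le3\|k-f\|_1+3\int\min(f,\beta|k'|)\to0 .$$
By (4.1) this proves the $L_1$ statement. It also shows that $\beta/b\to1$.

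Let $p=2$ with $f\in L_2$, or let $p=\infty$ with $f$ uniformly continuous. Then $\xi$, $\beta\xi'$, $\bar k-f$ and $\beta\bar k'$ all tend to zero in $L_p$; for $p=\infty$ use (3.4). Hence $\|R\|_p\le3\beta\|k'\|_p\to0$, and (i) and (ii) follow.

Finally let $f\in H^1$. By (2.5), $J\le8N+2\beta^2\bar k'^2/\bar k$. Since $\beta|R'|\le R$,
$$\|R\|_H\le Cb^{-1}\|N\|_2+C\|\beta\bar k'^2/\bar k\|_2.$$
The first term is $o((nb^3)^{-1/2})$ by Proposition 3.1(ii). For the second, note that $\bar k'\to f'$ in $L_2$ and that $f'=0$ a.e. on $\{f=0\}$. The ratio $\beta|\bar k'|/\bar k$ is at most 1 and tends to zero on $\{f>0\}$. So the second term tends to zero. As $\|\bar k-f\|_H\to0$ and $\|\xi_\beta\|_H\sim\|\xi_b\|_H\sim(4nb^3)^{-1/2}$, part (iii) follows from (4.1). □

The rates announced in the introduction are a special case of Theorem 4.1.

**Corollary 4.1.** *Assume A2 and $v\in H^s$, where $s\in\{1,2,3\}$ and $0<s-\gamma\le2$. Let A0 hold with*
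$$b=(\log n/n)^{1/(2s)}\ \text{ for the supremum norm},\qquad b=n^{-1/(2s+1)}\ \text{ for the other norms}.\tag{4.6}$$
*Then $\|f_n-f\|=O(b^{s-\gamma})$ a.s.*

**Proof.** By Cauchy–Schwarz, $(\int v)^2\le(1+E|X|^\tau)\int(1+|x|^\tau)^{-1}dx<\infty$. Therefore $m_n\le\int\varphi(f)\le\epsilon^{1/2}\int v=O(\epsilon^{1/2})$. With (4.6), every term in Theorem 4.1 is $O(b^{s-\gamma})$. □

**Corollary 4.2.** *Assume A0 and $E|X|<\infty$.*

(i) *If $v\in H^2$, then $\|f_n-f\|_2^2\sim b^4\|B\|_2^2+(4nb)^{-1}$ a.s.*

(ii) *If $v\in H^3$ and $nb^5=O(1)$, then for every $x$,*
$$(nb)^{1/2}\{f_n(x)-f(x)-b^2B(x)\}\to\mathcal N(0,f(x)/4)\quad\text{in distribution.}$$

**Proof.** By (2.1), $m_n=o(\epsilon^{1/2})$, so $\Delta_n=o(b^2+\epsilon^{1/2})$.

(i) We have $B\ne0$, because $f$ is not a multiple of $vv''$. Approximating $B$ in $L_2$ by bounded, compactly supported functions, we get $\int B\xi_b=o(\epsilon^{1/2})$ from (4.5). Now use Theorem 4.2 and Proposition 3.1(ii).

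(ii) By (4.1) and Lemma 4.1(iii),
$$(1-\delta)\{f_n(x)-f(x)\}=\xi_\beta(x)+b^2B(x)+o(\epsilon^{1/2}).$$
The identity preceding (2.7) and the bound $K_\beta\le4K_{2b}$ give
$$|\xi_\beta(x)-\xi_b(x)|\le|1-b^2/\beta^2|\,\{|\xi_b(x)|+4(K_{2b}*|\xi_b|)(x)\}.$$
The right side is $o_P(\epsilon^{1/2})$ by (3.1). Lindeberg's theorem applies to $\xi_b(x)$, whose variance is $\epsilon\{f(x)/4+o(1)\}$. □

## 5. Convergence of the root density estimator

The basic tool is the following deterministic comparison of $w'$ with $z_\beta'$. In it we omit the subscript $\beta$ from $k$, $z$, $\bar z$ and $N$, and recall that $h=\sqrt2\beta$.

**Lemma 5.1.** *Let $J=\beta^2k'^2/k=4\beta^2z'^2$. For every sample and every $\alpha_n>0$,*

(i) $h|w'-z'|\le K_h*(J/z)$;

(ii) $\|R\|_p\le3\|J\|_p$ *for* $1\le p\le\infty$;

(iii) $\|z'\|_2^2\le\|w'\|_2^2+2(\|w'\|_2^2-\|K_\beta*w'\|_2^2)$.

*Under A1 we also have*

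(iv) $\beta|w'-v'|\le U+\beta V$, *where*
$$U=N^{1/2}+5K_h*N^{1/2},\qquad V=|\bar z'-v'|+4\beta K_h*(\bar z'^2/\bar z).$$

**Proof.** (i) In terms of $z$, the equation $k-\beta^2k''=P_n$ reads
$$z-h^2z''=P_n/z+J/(2z).$$
Subtracting (2.2) and convolving with $K_h$ gives $z-w=e_1-e_2$, where
$$e_1=K_h*\{J/(2z)\},\qquad e_2=K_h*\{(w^{-1}-z^{-1})P_n\}.$$
By (2.3), $w\le z$. Hence $e_2$, like $e_1$, is the convolution of $K_h$ with a nonnegative measure, and $e_2\le e_1$. Since $h|K_h'|=K_h$, we conclude that $h|z'-w'|\le e_1+e_2\le2e_1$.

(ii) By (i), Jensen's inequality and $J\le k$,
$$2\beta^2w'^2\le2h^2z'^2+2K_h*(J^2/k)\le J+2K_h*J.$$
Convolve with $K_\beta$ and take norms.

(iii) From $k=w^2+R$ and Cauchy–Schwarz, $4z'^2\le4w'^2+R'^2/R$. Fix $x$ and put $t=(K_\beta*w')(x)$. Since $\int K_\beta'=0$,
$$|R'(x)|=2\beta^2|\{K_\beta'*(w'^2-t^2)\}(x)|\le2\beta\{K_\beta*(|w'-t|\,|w'+t|)\}(x).$$
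At $x$ we have $K_\beta*(w'+t)^2\le4K_\beta*w'^2$. Another use of Cauchy–Schwarz therefore gives
$$R'^2\le8R\,\{K_\beta*w'^2-(K_\beta*w')^2\}.$$
Integration yields (iii).

(iv) On the convex cone $\{(y,z):|y|\le z,\ z>0\}$, the partial derivatives of $y^2/z$ are bounded in absolute value by 2 and 1. Both $(2\beta z',z)$ and $(2\beta\bar z',\bar z)$ lie in this cone. By (2.5),
$$J/z\le4\beta^2\bar z'^2/\bar z+5N^{1/2}.$$
Insert this in (i), write $w'-v'=(w'-z')+(z'-\bar z')+(\bar z'-v')$, and use (2.5) again. □

We have $\|U^2\|_p\le36\|N_\beta\|_p$. Under A0 and A1, Proposition 3.1 and (2.8) therefore give
$$\|U^2\|_1\le Cm_n+o(b^2),\qquad\|U^2\|_2=o(\epsilon^{1/2}),\qquad\|U^2\|_\infty=O(\epsilon\log n).\tag{5.1}$$
Lemma 2.1 gives
$$\|V\|_2\le4\|v'\|_2,\qquad\|V\|_2\to0,\qquad\text{and}\quad\|V\|_2\le20\beta\|v''\|_2\ \text{ if }v\in H^2.\tag{5.2}$$

**Theorem 5.1.** *Assume A0 and A1. Almost surely, each of the quantities*
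$$\|u_n'-v'\|_2^2\qquad\text{and}\qquad I(f_n)-I(f)$$
*lies between $cm_n/b^2-o(1)$ and $Cm_n/b^2+o(1)$. Each of the a.s. convergences $\|u_n-v\|_H\to0$ and $I(f_n)\to I(f)$ holds if and only if $m_n=o(b^2)$. Moreover, $\beta/b\to1$ and*
$$cm_n-o(b^2)\le\delta-2b^2\|v'\|_2^2\le Cm_n+o(b^2).\tag{5.3}$$

**Proof.** Put $\mu_n=m_n/b^2$. Lemma 5.1(iv), (5.1) and (5.2) give
$$\|w'-v'\|_2^2\le C\mu_n+o(1).\tag{5.4}$$
By (2.4), $\delta=O(b^2+m_n)\to0$, and hence $\beta/b\to1$.

Let $a=2b$. By (2.5), Proposition 3.1(iii) and Lemma 2.1(i), both $z_a$ and $z_\beta$ tend to $v$ in $L_2$. So do $w$ and $u_n$, since $\|z_\beta-w\|_2^2\le\|R\|_1=\delta$.

If $y_n\in H^1$ and $y_n\to v$ in $L_2$, then
$$\|y_n'\|_2^2-\|v'\|_2^2=(1+o(1))\|y_n'-v'\|_2^2+o(1).\tag{5.5}$$
Indeed, approximating $v'$ by a function in $C_c^\infty$ and integrating by parts shows that $\int(y_n'-v')v'=o(1+\|y_n'-v'\|_2)$.

We first prove the lower bound for $z_a$. With $q$ as in Proposition 3.2(ii), identity (2.6) gives
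$$cm_n-o(b^2)\le2a\|qz_a\|_2\|z_a'-\bar z_a'\|_2+2a\|q\bar z_a'\|_2\|z_a-\bar z_a\|_2 .$$
Here $\|z_a-\bar z_a\|_2^2\le\|N_a\|_1$ and $\|qz_a\|_2^2\le2\int q^2\bar k_a+2\|N_a\|_1$. Both are at most $Cm_n+o(b^2)$. Also $\bar z_a'\to v'$ in $L_2$ and $q\to0$ on $\{f>0\}$, so $\|q\bar z_a'\|_2\to0$. Dividing by $b^2$, we obtain
$$c\mu_n-o(1)\le C\{\mu_n+o(1)\}^{1/2}\{\|z_a'-v'\|_2+o(1)\}.$$
Thus $\|z_a'-v'\|_2^2\ge c\mu_n-o(1)$. By (5.5) and (2.8),
$$\|z_\beta'\|_2^2-\|v'\|_2^2\ge\|z_a'\|_2^2-\|v'\|_2^2\ge c\mu_n-o(1).$$

Next we transfer this bound to $w$. The quadratic form $Q(y)=\|y\|_2^2-\|K_\beta*y\|_2^2$ satisfies $0\le Q(y)\le\|y\|_2^2$, and $Q(v')\to0$. Hence $Q(w')\le2\|w'-v'\|_2^2+o(1)$. Lemma 5.1(iii) and (5.5) give
$$\|z_\beta'\|_2^2-\|v'\|_2^2\le(5+o(1))\|w'-v'\|_2^2+o(1).$$
Therefore $\|w'-v'\|_2^2\ge c\mu_n-o(1)$.

Since $\|u_n'-w'\|_2=o(1+\|w'-v'\|_2)$, this lower bound and (5.4) hold also for $u_n$. By (5.5), they hold for $I(f_n)-I(f)=4(\|u_n'\|_2^2-\|v'\|_2^2)$ as well. The criterion for convergence follows, and (5.3) follows from (2.4). □

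**Remark 5.1.** Theorem 5.1 answers the questions raised before Proposition 5.2 and Theorem 5.3 of Klonias (1982). Assume A1, let $\alpha_n\sim cn^t$ with $t<1$, and suppose that $E|X|^\tau<\infty$ for some $\tau>0$. By (2.1), $u_n\to v$ in $H^1$ and $I(f_n)\to I(f)$ whenever
$$t\ge\frac{2+\tau}{2+3\tau}.$$
The threshold cannot be lowered. A Student density with $\tau'>\tau$ degrees of freedom satisfies the assumptions and has $m_n\asymp\epsilon^{\tau'/(1+\tau')}$, and $\tau'$ may be taken arbitrarily close to $\tau$.

It remains to bound $R$ in the norms other than $L_1$. Let $\rho_n=\epsilon^{1/2}$ for the $L_2$ and supremum norms, and let $\rho_n=\epsilon^{1/2}/b$ for the Sobolev norm. Then $\rho_n\le\sigma_n$.

**Proposition 5.1.** *Assume A0 and A1. In the $L_2$, supremum and Sobolev norms, a.s.,*

(i) $\|R\|\le o(\rho_n)+Cb^{3/2-\gamma}$;

(ii) $\|R-2\beta^2K_\beta*v'^2\|\le o(\rho_n)+Cb^{3-\gamma}$ *if* $v\in H^2$.

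**Proof.** Young's inequality gives
$$\|K_\beta*y\|\le Cb^{-\gamma}\min(\|y\|_2,\ b^{-1/2}\|y\|_1),\qquad\|K_\beta*y\|_\infty\le\|y\|_\infty.\tag{5.6}$$
In particular, $\|K_\beta*y\|=o(\rho_n)$ if $\|y\|_2+\|y\|_\infty=o(\epsilon^{1/2})$. By (5.1), $U^2$ has this property. A function dominated by a sum of nonnegative terms splits into parts dominated by the individual terms, so (5.6) may be applied term by term.

(i) By Lemma 5.1(iv), $2\beta^2w'^2\le4U^2+4\beta^2(|v'|+V)^2$. The last term has $L_1$ norm at most $Cb^2$.

(ii) By the same lemma,
$$2\beta^2|w'^2-v'^2|\le4U^2+4\beta|v'|U+4\beta^2|v'|V+4\beta^2V^2 .$$
Now $v'\in L_2\cap L_\infty$. The $L_2$ and supremum norms of the second term are $O(b(\epsilon\log n)^{1/2})=o(\epsilon^{1/2})$. By (5.2), the third term has $L_2$ norm at most $Cb^3$, and the fourth has $L_1$ norm at most $Cb^4$. □

## 6. Optimality of the rates and the effect of heavy tails

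For $\tau>1$, let $\mathcal F$ be the class of densities with $\|f^{1/2}\|_{H^s}\le L$ and $E_f|X|^\tau\le L$.

**Proposition 6.1.** *Fix one of the four norms and $s\in\{1,2,3\}$ with $0<s-\gamma\le2$. Take $b$ as in (4.6) and $\alpha_n=2nb^2$. For some $C$,*
$$\sup_{f\in\mathcal F}P_f(\|f_n-f\|>Cb^{s-\gamma})\to0 .$$
*In the $L_2$, supremum and Sobolev norms, the same holds for $g_n=(\lambda_n/n)f_n$ with the moment restriction removed from $\mathcal F$. If $L$ is large enough, then for some $c>0$,*
$$\liminf_n\ \inf_{T_n}\ \sup_{f\in\mathcal F}P_f(\|T_n-f\|\ge cb^{s-\gamma})>0,$$
*where the infimum is over all estimators.*

**Proof.** For the upper bounds we keep track of the constants. Take $a=b/2$ in Section 3, and use the bounds $\|f\|_\infty\le L$, $\|d_a\|_1\le4a^2L^2$ and $N_a^2\le2(\xi_a^2+a^2\xi_a'^2)$. The applications of (3.2) and (3.3) made there show that, with probability $1-O(n^{-2})$,
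$$\|\xi_a\|\le C(\sigma_n+b^2),\quad\|N_a\|_1\le C(m_n+b^2),\quad\|N_a\|_2\le C\epsilon^{1/2},\quad\|N_a\|_\infty\le C\epsilon\log n .$$
Here the constants depend only on $L$ and $s$. By (2.8), the same bounds hold at $\beta$.

The remaining steps are deterministic. Lemma 5.1(iv), (2.4) and (5.2) give $\delta\le C(b^2+m_n)$. The inequalities in the proofs of Proposition 5.1 and Lemma 4.1, used without the density arguments, give $\|g_n-f\|\le C(b^{s-\gamma}+\sigma_n)$. In the three norms other than $L_1$ we have $\sigma_n=b^{s-\gamma}$, which proves the claim for $g_n$. On $\mathcal F$, the proof of Corollary 4.1 gives $m_n+\sigma_n\le Cb^{s-\gamma}$ uniformly, in all four norms. The claim for $f_n$ follows from (4.1).

The lower bound uses the standard construction. Let $f_0$ be a density with a smooth, compactly supported square root, and with $f_0=1/2$ on $[0,1]$. Take a nonzero $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$, and put $\psi_j(x)=\psi(x/b-j)$ for $0\le j<\lfloor1/b\rfloor$. Let $\eta>0$ be small.

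For the supremum norm, use $f_0$ and the densities $f_0+\eta b^{s-1/2}\psi_j$. For the other norms, use the densities $f_0+\eta b^s\sum_j\omega_j\psi_j$. Here $\omega$ ranges over a Varshamov–Gilbert set of binary vectors, which contains $0$, has at least $e^{c/b}$ elements, and has mutual Hamming distances at least $c/b$.

In both cases the square roots are bounded in $H^s$, so the densities lie in $\mathcal F$ for large $L$. They are at least $c\eta b^{s-\gamma}$ apart. Their $n$-sample Kullback–Leibler divergences from $f_0$ are at most $C\eta^2nb^{2s}$. This equals $C\eta^2\log n$ in the first case and $C\eta^2/b$ in the second. For small $\eta$ it is less than one tenth of the logarithm of the number of alternatives. Under these conditions, Theorem 2.5 of Tsybakov (2009) shows that every estimator errs by at least half the separation at one of the densities, with probability bounded away from zero. □

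For $f_n$ itself, the moment restriction cannot be removed.

**Corollary 6.1.** *Let $f$ be the Student density with $\tau\in(0,1)$ degrees of freedom. For every $\alpha_n$ satisfying A0, and for $p=2,\infty$, a.s.*
$$\|f_n-f\|_p\asymp b^2+(nb)^{-\tau/(1+\tau)}\ge n^{-2\tau/(2+3\tau)} .$$
*On the other hand, $\|g_n-f\|_2=O(n^{-2/5})$ a.s. for $b=n^{-1/5}$, and $\|g_n-f\|_\infty=O((\log n/n)^{2/5})$ a.s. for $b=(\log n/n)^{1/5}$.*

**Proof.** Here $v\in H^3$ and $m_n\asymp\epsilon^{\tau/(1+\tau)}$, which dominates $\sigma_n$. Theorem 4.1 gives the order of $\|f_n-f\|_p$. Of its two terms, one increases and the other decreases in $b$, and both equal $n^{-2\tau/(2+3\tau)}$ at $b=n^{-\tau/(2+3\tau)}$. The bounds for $g_n$ follow from Lemma 4.1(i) and (4.3). □

**Remark 6.1.** The exponent $2\tau/(2+3\tau)$ is less than $2/5$ for $\tau<1$. Theorem 4.2 shows where the loss arises. The unnormalized estimator $g_n$ lacks mass $\delta\asymp b^2+m_n$. The constraint in Problem P restores this mass in proportion to the estimator itself, which produces the bias $\Delta_nf$ even at the center of the distribution. Multiplying $f_n$ by the computable factor $\lambda_n/n$ removes this bias.

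## References

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* **9** 323–375.

de Montricher, G. F., Tapia, R. A. and Thompson, J. R. (1975). Nonparametric maximum likelihood estimation of probability densities by penalty function methods. *Ann. Statist.* **3** 1329–1348.

Eggermont, P. P. B. and LaRiccia, V. N. (1999). Optimal convergence rates for Good's nonparametric maximum likelihood density estimator. *Ann. Statist.* **27** 1600–1615.

Eggermont, P. P. B. and LaRiccia, V. N. (2001). *Maximum Penalized Likelihood Estimation, Vol. I: Density Estimation.* Springer, New York.

Good, I. J. and Gaskins, R. A. (1971). Nonparametric roughness penalties for probability densities. *Biometrika* **58** 255–277.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.* **11** 286–295.

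Klonias, V. K. (1982). Consistency of two nonparametric maximum penalized likelihood estimators of the probability density function. *Ann. Statist.* **10** 811–824.

Klonias, V. K. (1984). On a class of nonparametric density and regression estimators. *Ann. Statist.* **12** 1263–1284.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

Lions, P.-L. and Villani, C. (1995). Régularité optimale de racines carrées. *C. R. Acad. Sci. Paris Sér. I* **321** 1537–1541.

Massart, P. (2000). About the constants in Talagrand's concentration inequalities for empirical processes. *Ann. Probab.* **28** 863–884.

Silverman, B. W. (1982). On the estimation of a probability density function by the maximum penalized likelihood method. *Ann. Statist.* **10** 795–810.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.
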